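# Coverage of Likelihood-Ratio Regularized Quantile Regression via Three Test Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the coverage of likelihood ratio regularized quantile regression (LR-QR), a method of Joshi, Kiyani, Pappas, Dobriban and Hassani for conformal prediction under covariate shift. The original proof of its guarantee combines algorithmic stability, a net argument, and an analysis of the population minimizers. We give a short proof that uses none of these. It evaluates the empirical optimality conditions at three test functions and applies textbook concentration bounds. The resulting error term is smaller, has no explicit dependence on the dimension, and is valid for all sample sizes and regularization strengths. The original inequality follows except in one degenerate regime. There we show that it is false as printed, and our theorem supplies a corrected form.

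## 1 Introduction

A conformal predictor turns a nonconformity score into a set of plausible labels by comparing the score with a threshold (Vovk et al., 2005). Under covariate shift, a threshold calibrated on source data may fail to cover target labels at the nominal rate. Reweighting by the likelihood ratio corrects this (Tibshirani et al., 2019), but that ratio is hard to estimate in high dimensions.

LR-QR (Joshi et al., 2025) instead fits the threshold by quantile regression, with a penalty that pulls a multiple of the threshold toward the likelihood ratio. The main theorem of that paper is a high-probability lower bound on target coverage. In the population, the bound comes from a short stationarity calculation. The finite sample proof is much longer, since the penalty is random, the objective is not jointly convex, and the optimization is constrained. This suggests a question:

> *Can the stationarity calculation be carried out directly at the empirical solution?*

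We show that it can. Our contributions are these:

- We give a short proof of a coverage bound with error of order $n_1^{-1/4}+\lambda\sqrt{1/n_2+1/n_3}$ (Theorem 1). Here $n_1$ counts labeled points, $n_2$ and $n_3$ count unlabeled points, and $\lambda$ is the regularization strength.
- We deduce the inequality of Joshi et al. under a subset of their conditions, with their hyperparameter thresholds, and with no lower bound on the sample sizes (Corollary 2).
- The deduction leaves out one case, in which the misspecification term alone cancels the nominal level $1-\alpha$. We show that the printed inequality is false in that case (Proposition 3).

Section 2 gives the setting, Section 3 explains the idea, and Section 4 states the results. The conditions and all proofs are in the appendix.

### 1.1 Related work

The closest work is Joshi et al. (2025), and we know of no other proof of their theorem. From them we take the stationarity identity (4), the norm bound behind (7), and the two comparison functions $\theta\rho$ and $h_0$ defined below. They use these functions to locate population minimizers. We insert them into the empirical optimality conditions.

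The link between first order conditions of the pinball loss and weighted coverage was developed by Jung et al. (2023) and Gibbs et al. (2025). Jung et al. also use a Lipschitz score distribution to convert differences in loss into coverage errors, as do Joshi et al. and our Step 3. Duchi (2025) combines empirical optimality with uniform convergence for unconstrained, unpenalized quantile regression. We follow that general plan. The additional work lies in handling the random penalty and the two constraints.

## 2 Problem formulation

### 2.1 Preliminaries and notations

The source and target laws $\mathbb P_1,\mathbb P_2$ share the conditional law of $Y\mid X$. Their expectations are $\mathbb E_1,\mathbb E_2$, and their likelihood ratio is $r=d\mathbb P_{2,X}/d\mathbb P_{1,X}$. The score $S=S(X,Y)$ takes values in $[0,1]$, and $0<\alpha\le 1/2$. Write $\langle f,g\rangle=\mathbb E_1[fg]$ and $\|f\|_{L^2}=\langle f,f\rangle^{1/2}$. The pinball loss and its risk are
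$$
\ell_\alpha(c,s)=\alpha(c-s)_++(1-\alpha)(s-c)_+,\qquad Q(g)=\mathbb E_1[\ell_\alpha(g(X),S)].
$$

Given features $\Phi:\mathcal X\to\mathbb R^d$, let $\mathcal H=\{\gamma^\top\Phi:\gamma\in\mathbb R^d\}$, with norm $\|\gamma^\top\Phi\|=\|\gamma\|_2$. Let $\mathcal H_B$ be its closed ball of radius $B$ about zero. Put $\Sigma=\mathbb E_1[\Phi\Phi^\top]$ and $\sigma=\lambda_{\max}(\Sigma)^{1/2}$, so that $\|g\|_{L^2}\le\sigma\|g\|$ on $\mathcal H$.

We write $\rho$ for the $L^2$ projection of $r$ onto $\mathcal H$, which Joshi et al. call $r_{\mathcal H}$. We write $r_B$ for the $L^2$ projection of $r$ onto $\mathcal H_B$.

### 2.2 Problem statement

Let $\hat{\mathbb E}_1,\hat{\mathbb E}_2,\hat{\mathbb E}_3$ denote averages over i.i.d. samples of $n_1$ labeled source points, $n_2$ unlabeled target points, and $n_3$ unlabeled source points. Put $\hat Q(g)=\hat{\mathbb E}_1[\ell_\alpha(g(X),S)]$ and $\mathcal I=[\beta_{\min},\beta_{\max}]$, where $\beta_{\min}>0$. For $\lambda>0$, LR-QR computes
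$$
(\hat h,\hat\beta)\in\arg\min_{h\in\mathcal H_B,\ \beta\in\mathcal I}\Big\{\hat L(h,\beta):=\hat Q(h)+\lambda\beta^2\hat{\mathbb E}_3[h^2]-2\lambda\beta\,\hat{\mathbb E}_2[h]\Big\}
\tag{1}
$$
and returns $\hat C(x)=\{y:S(x,y)\le\hat h(x)\}$. Coverage probabilities are always conditional on the samples.

The main theorem of Joshi et al. ("Coverage under covariate shift") asserts that, for sufficiently large samples, with probability at least $1-\delta$,
$$
\mathbb P_2[Y\in\hat C(X)]\ge 1-\alpha+2\hat\beta\lambda\|r_B-\hat\beta\hat h\|_{L^2}^2-\mathcal E_{\rm cov}-(1-\alpha)\mathbb E_1|r-r_B|,
\tag{2}
$$
where
$$
\mathcal E_{\rm cov}=A\lambda(1/n_2+1/n_3)^{1/4}+A'(\lambda n_1)^{-1/4}+\lambda^{1/2}n_1^{-1/4}
\tag{3}
$$
and the constants $A,A'$ do not depend on $\lambda$. This is the statement we aim to prove.

## 3 Principles of the proof

This section is motivation only. For a pair $(h,\beta)$, define
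$$
\psi(x)=\mathbb P[S\le h(x)\mid X=x]-(1-\alpha),\qquad T(g)=2\lambda\beta\langle r-\beta h,g\rangle .
$$
The target coverage of $h$ is $1-\alpha+\langle\psi,r\rangle$. In a direction $g\in\mathcal H$, the derivative of $Q$ is $\langle\psi,g\rangle$, and that of the population penalty is $-T(g)$. At an interior stationary point, therefore, $\langle\psi,g\rangle=T(g)$ for all $g\in\mathcal H$. Stationarity in $\beta$ gives $T(h)=0$. Hence
$$
\langle\psi,\rho\rangle=T(\rho-\beta h)=2\lambda\beta\|\rho-\beta h\|_{L^2}^2 .
\tag{4}
$$

**Working at the empirical solution.** The optimality conditions of (1) are inequalities that remain valid on the boundary. They involve the data only through $\hat Q$, a sample mean, and a sample second moment matrix. Each of these concentrates, so we never need a minimizer of the penalized population objective.

**Choosing three test functions.** For the lower bound in (4), we need room to move $h$ in the direction $\rho$, and we need $T(h)\ge0$ up to a small error.

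1. A multiple $\theta\rho$ can attain the smallest possible population penalty. Testing against it shows that $\hat h$ lies well inside the ball.
2. The unpenalized minimizer $h_0$ has the smallest pinball risk. Testing against it controls $T(\hat h)$ even when $\hat\beta=\beta_{\min}$.
3. Testing against $\hat h+t\theta\rho$, for small $t>0$, then gives the coverage bound.

## 4 Theoretical results

### 4.1 Finite sample coverage

All results assume Conditions 1–5 of Appendix A, which are implied by the hypotheses of Joshi et al. In them, $C_\Phi$ bounds the features and $C_f$ bounds the conditional density of the score.

**Theorem 1 (Main result: coverage of LR-QR).** *Let $\delta\in(0,1)$ and $n_1,n_2,n_3\ge1$. With probability at least $1-\delta$, for every $\lambda>0$ and every solution of (1),*
$$
\begin{aligned}
\mathbb P_2[Y\in\hat C(X)]\ge{}&1-\alpha+2\hat\beta\lambda\|\rho-\hat\beta\hat h\|_{L^2}^2-(1-\alpha)\mathbb E_1|r-\rho|\\
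&-c\Big(n_1^{-1/4}+\lambda\sqrt{1/n_2+1/n_3}\Big).
\end{aligned}
$$
*Here $c=C\big(1+\sqrt{2\log(3/\delta)}\big)$, and $C$ depends only on $\alpha$, $BC_\Phi$, $\beta_{\max}$ and $C_f$.*

Appendix C contains the proof. The original form of the bound follows quickly, as shown in Appendix D.

**Corollary 2 (The bound of Joshi et al.).** *Let $A=2c$ and $A'=c^{3/2}$.*

*(a) If $\rho\in\mathcal H_B$, then (2) holds with probability at least $1-\delta$, for all sample sizes and all $\lambda>0$.*

*(b) If $\rho\notin\mathcal H_B$, then $\mathbb E_1|r-r_B|\ge1$. In this case (2) with its quadratic term deleted holds trivially.*

In particular, (2) holds whenever its misspecification term is smaller than $1-\alpha$. It also holds for every distribution satisfying the conditions once the required lower bound on $B$ is raised to at least $\|\rho\|$. Like the original threshold, this quantity depends only on the distributions and the basis.

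### 4.2 The remaining case

The restriction in Corollary 2(a) is necessary.

**Proposition 3 (Failure outside the ball).** *Suppose that $\rho\notin\mathcal H_B$. For every sufficiently large fixed $\lambda$ and any constants $A,A'$, the probability that (2) holds tends to zero as $n_1,n_2,n_3\to\infty$. This case can occur under the full hypotheses of Joshi et al.*

The proof is in Appendix E. The discrepancy arises where the original argument replaces $\langle r_B-\hat\beta\hat h,\,r-\hat\beta\hat h\rangle$ by $\|r_B-\hat\beta\hat h\|_{L^2}^2$. That step is valid for the projection onto a subspace, but not in general for the projection onto a ball. Theorem 1 uses the subspace projection and holds in both cases.

## 5 Discussion and future work

The proof uses only that $\hat h$ is optimal given $\hat\beta$, and that $\hat\beta$ is optimal given $\hat h$. Theorem 1 therefore applies to every fixed point of alternating minimization, which is useful because (1) is not jointly convex.

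Our error term stays bounded as $\lambda\to0$. Thus the term $(\lambda n_1)^{-1/4}$ in (3) comes from the stability method and is not needed under these conditions. Joshi et al. observe in experiments that moderate regularization improves coverage. Explaining this would seem to require a bound that tracks how the penalty reduces the effective size of the hypothesis class.

## References

- J. C. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.
- I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 2025.
- S. Joshi, S. Kiyani, G. Pappas, E. Dobriban, and H. Hassani. Conformal inference under high-dimensional covariate shifts via likelihood-ratio regularization. *NeurIPS*, 2025. arXiv:2502.13030.
- C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. *ICLR*, 2023.
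- C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.
- R. J. Tibshirani, R. Foygel Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.
- V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## Appendix A: Conditions

**Condition 1.** $C_\Phi=\sup_x\|\Phi(x)\|_2$ and $\mathbb E_1[r^2]$ are finite.

**Condition 2.** For each $x$, the law of $S\mid X=x$ has a density bounded by $C_f$.

**Condition 3.** There is $c_{\rm indep}>0$ with $\mathbb E_1|g|\ge c_{\rm indep}\|g\|$ for all $g\in\mathcal H$.

**Condition 4.** There are $c_{\rm align}>0$ and a nonzero minimizer $h_0$ of $Q$ over $\mathcal H$ with $\langle r,h_0\rangle\ge c_{\rm align}\|h_0\|_{L^2}$.

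**Condition 5.** For some $\theta>0$,
$$
B\ge B_\theta:=\frac{2}{c_{\rm indep}}\Big(1+\frac{Q(\theta\rho)}{\alpha}\Big),\qquad
\beta_{\min}\le\frac{c_{\rm align}}{\sigma B_\theta},\qquad
\beta_{\max}\ge\frac1\theta .
$$

We write $M=BC_\Phi$, so that $|g|\le M$ for every $g\in\mathcal H_B$.

**Comparison with the original hypotheses.** Conditions 1–4 are among those of Joshi et al. They let $h_0$ minimize $Q$ over $\mathcal H\setminus\{0\}$, which is equivalent by continuity.

Their thresholds are defined from a number $\theta>0$ for which
$$
B_{\rm lower}:=\frac{\mathbb E_1S-Q(\theta\rho)/\alpha}{2\sigma}>0 .
$$
Their requirements on $B$ and $\beta_{\min}$ are exactly those of Condition 5. Their third requirement is $\beta_{\max}\ge\|r\|_{L^2}/(B_{\rm lower}\lambda_{\min}(\Sigma)^{1/2})$. Since $\ell_\alpha(c,s)\ge\alpha|c-s|$, we have $Q(\theta\rho)/\alpha\ge\mathbb E_1S-\theta\|r\|_{L^2}$. Hence $B_{\rm lower}\le\theta\|r\|_{L^2}/(2\sigma)$, and their requirement gives $\beta_{\max}\ge2/\theta$. So Condition 5 holds.

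## Appendix B: Concentration

We use three standard facts. Let $Z_1,\dots,Z_n$ be i.i.d. with empirical average $\hat{\mathbb E}$, and let $\xi_1,\dots,\xi_n$ be independent uniform signs.

- **Symmetrization** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.2). For a uniformly bounded class of functions $f$ and either choice of sign, $\mathbb E\sup_f\pm(\hat{\mathbb E}f-\mathbb Ef)\le\frac2n\mathbb E\sup_f\sum_i\xi_if(Z_i)$.
- **Contraction** (ibid., Lemma 26.9). For bounded $V\subset\mathbb R^n$ and $1$-Lipschitz maps $\varphi_i:\mathbb R\to\mathbb R$, $\mathbb E\sup_{v\in V}\sum_i\xi_i\varphi_i(v_i)\le\mathbb E\sup_{v\in V}\sum_i\xi_iv_i$.
- **Bounded differences** (McDiarmid, 1989). If changing one $Z_i$ changes $W=W(Z_1,\dots,Z_n)$ by at most $a$, then $\mathbb P[W>\mathbb EW+s]\le e^{-2s^2/(na^2)}$ for $s>0$.

With $\hat\Sigma=\hat{\mathbb E}_3[\Phi\Phi^\top]$, define
$$
\Delta_1=\sup_{f,g\in\mathcal H_B}\big[(\hat Q-Q)(f)-(\hat Q-Q)(g)\big],\quad
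\Delta_2=\|\hat{\mathbb E}_2\Phi-\mathbb E_2\Phi\|_2,\quad
\Delta_3=\|\hat\Sigma-\Sigma\|_F .
$$

**Lemma 4.** *Let $(k_1,k_2,k_3)=(4M,C_\Phi,C_\Phi^2)$ and $\tau=1+\sqrt{2\log(3/\delta)}$. With probability at least $1-\delta$,*
$$
\Delta_j\le k_j\tau/\sqrt{n_j}\qquad(j=1,2,3).
\tag{5}
$$

*Proof.* The pinball loss is $1$-Lipschitz. By symmetrization and contraction,
$$
\mathbb E\sup_{\mathcal H_B}\pm(\hat Q-Q)\le\frac{2B}{n_1}\,\mathbb E\Big\|\sum_i\xi_i\Phi(X_i)\Big\|_2\le\frac{2M}{\sqrt{n_1}} .
$$
For $j=2,3$, expanding the square gives $\mathbb E\Delta_j^2\le k_j^2/n_j$. Thus $\mathbb E\Delta_j\le k_j/\sqrt{n_j}$ for all three $j$.

Changing one observation changes $\Delta_j$ by at most $2k_j/n_j$. For $j=1$, this uses $|\ell_\alpha(f,S)-\ell_\alpha(g,S)|\le2M$. Bounded differences and a union bound now give (5). ∎

## Appendix C: Proof of Theorem 1

The argument is deterministic until its last step. Write $(h,\beta)=(\hat h,\hat\beta)$, and let $\psi$ and $T$ be as in Section 3. Since $r-\rho$ is orthogonal to $\mathcal H$,
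$$
R:=2\lambda\beta\|\rho-\beta h\|_{L^2}^2=T(\rho-\beta h).
$$
Since $|\psi|\le1-\alpha$,
$$
\mathbb P_2[Y\in\hat C(X)]-(1-\alpha)=\langle\psi,r\rangle\ge\langle\psi,\rho\rangle-(1-\alpha)\mathbb E_1|r-\rho| .
\tag{6}
$$
It therefore suffices to bound $R-\langle\psi,\rho\rangle$ from above.

**Feasibility.** For $g\in\mathcal H$, Condition 3 gives $Q(g)\ge\alpha\mathbb E_1|g-S|\ge\alpha(c_{\rm indep}\|g\|-1)$. Consequently,
$$
Q(g)\le Q(\theta\rho)+\alpha/2\quad\Longrightarrow\quad\|g\|\le\tfrac34B_\theta .
\tag{7}
$$
This applies to $\theta\rho$ and to $h_0$, so both lie in $\mathcal H_B$. Since $\langle r,h_0\rangle=\langle\rho,h_0\rangle$, Condition 4 and Cauchy–Schwarz give $c_{\rm align}\le\|\rho\|_{L^2}\le\sigma B_\theta/\theta$. By Condition 5, it follows that $1/\theta\in\mathcal I$.

**Optimality.** The empirical version of $T$ is the linear functional
$$
\hat T(g)=2\lambda\beta\big(\hat{\mathbb E}_2[g]-\beta\hat{\mathbb E}_3[hg]\big).
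$$
With $\eta=4\lambda\beta_{\max}^2B(\Delta_2+\beta_{\max}B\Delta_3)$, Cauchy–Schwarz gives
$$
|\hat T(g)-T(g)|\le\eta\qquad\text{whenever }\|g\|\le2\beta_{\max}B .
\tag{8}
$$
This range includes $g=\rho-\beta h$ and $g=\beta h_0$.

For $g\in\mathcal H_B$ and $s\in(0,1]$, optimality of $h$ and convexity of $\hat Q$ give
$$
0\le\hat L(h+s(g-h),\beta)-\hat L(h,\beta)\le s\big[\hat Q(g)-\hat Q(h)-\hat T(g-h)\big]+O(s^2).
$$
Divide by $s$, let $s\downarrow0$, and use the definition of $\Delta_1$ to obtain
$$
Q(g)-Q(h)\ge\hat T(g-h)-\Delta_1\qquad\text{for all }g\in\mathcal H_B .
\tag{9}
$$
Since $\partial_\beta\hat L(h,\beta)=-\hat T(h)/\beta$, optimality of $\beta$ gives
$$
(\beta-b)\,\hat T(h)\ge0\qquad\text{for all }b\in\mathcal I .
\tag{10}
$$
We now apply (9) three times. Put $\varepsilon=\Delta_1+\theta\eta$.

**Step 1: test with $g=\theta\rho$.** By (8), and by (10) with $b=1/\theta$,
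$$
\hat T(\theta\rho-h)=\theta\,\hat T(\rho-\beta h)+\theta(\beta-1/\theta)\,\hat T(h)\ge\theta(R-\eta).
$$
Hence (9) yields
$$
Q(h)+\theta R\le Q(\theta\rho)+\varepsilon .
\tag{11}
$$
In Steps 2 and 3 we assume $\varepsilon\le\alpha/2$. Then (7) and (11) give $\|h\|\le\frac34B_\theta$.

**Step 2: test with $g=h_0$.** We claim that $\theta\beta\,\hat T(h)\ge-\varepsilon$. If $\beta>\beta_{\min}$, this follows from (10) with $b=\beta_{\min}$.

If $\beta=\beta_{\min}$, then $T(h_0)\ge0$, because
$$
\langle r-\beta h,h_0\rangle\ge\|h_0\|_{L^2}\,(c_{\rm align}-\beta_{\min}\sigma B_\theta)\ge0 .
$$
Since $Q(h_0)\le Q(h)$, (9) and then (8) give
$$
\beta\,\hat T(h)\ge\hat T(\beta h_0)-\beta\Delta_1\ge-\eta-\beta\Delta_1 .
$$
As $\theta\beta_{\min}\le1$, the claim follows. Combining it with (8), we get
$$
\hat T(\theta\rho)=\theta\,\hat T(\rho-\beta h)+\theta\beta\,\hat T(h)\ge\theta R-2\varepsilon .
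\tag{12}
$$

**Step 3: test with $g=h+t\theta\rho$, where $t=n_1^{-1/4}/3$.** This function is feasible, since $\|g\|\le(1+t)\frac34B_\theta\le B$.

The map $u\mapsto\mathbb E[\ell_\alpha(u,S)\mid X=x]$ has derivative $\mathbb P[S\le u\mid X=x]-(1-\alpha)$, which is $C_f$-Lipschitz by Condition 2. As $|\theta\rho|\le M$, it follows that
$$
Q(g)-Q(h)\le t\theta\langle\psi,\rho\rangle+\tfrac12C_fM^2t^2 .
$$
By (9) and (12), the left side is at least $t(\theta R-2\varepsilon)-\Delta_1$. With $K=1+(2+4M)/\alpha\ge2$, we conclude that
$$
\theta\big(R-\langle\psi,\rho\rangle\big)\le K\varepsilon+\Delta_1/t+\tfrac12C_fM^2t .
\tag{13}
$$

**Conclusion.** Inequality (13) also holds when $\varepsilon>\alpha/2$. Indeed, $Q(\theta\rho)\le1+M$ and $|\langle\psi,\theta\rho\rangle|\le M$, so by (11) its left side is at most $1+2M+\varepsilon\le K\varepsilon$.

Divide (13) by $\theta$ and use $1/\theta\le\beta_{\max}$. In all cases,
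$$
R-\langle\psi,\rho\rangle\le K\eta+\beta_{\max}\big(K\Delta_1+\Delta_1/t+\tfrac12C_fM^2t\big).
$$
On the event (5), which does not depend on $\lambda$,
$$
\Delta_1\le\frac{4M\tau}{\sqrt{n_1}},\qquad
\eta\le4\beta_{\max}^2M(1+\beta_{\max}M)\,\tau\lambda\sqrt{1/n_2+1/n_3}.
$$
Thus $R-\langle\psi,\rho\rangle\le C\tau\big(n_1^{-1/4}+\lambda\sqrt{1/n_2+1/n_3}\big)$, where $C$ depends only on $\alpha,M,\beta_{\max},C_f$. Substituting into (6) proves the theorem. ∎

## Appendix D: Proof of Corollary 2

(a) Here $r_B=\rho$, so we only need to compare the error terms. Since $1/n_2+1/n_3\le2$,
$$
c\lambda(1/n_2+1/n_3)^{1/2}\le A\lambda(1/n_2+1/n_3)^{1/4}.
$$
Also $c\le c^{3/2}\lambda^{-1/4}+\lambda^{1/2}$: the first summand is at least $c$ when $\lambda\le c^2$, and the second is at least $c$ otherwise. Multiplying this by $n_1^{-1/4}$ and adding shows that the error in Theorem 1 is at most $\mathcal E_{\rm cov}$.

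(b) If $\|r_B\|<B$, then $r_B$ is a local minimizer of the convex function $g\mapsto\|r-g\|_{L^2}^2$ on $\mathcal H$, and so $r_B=\rho$. Hence $\rho\notin\mathcal H_B$ forces $\|r_B\|=B$. By Conditions 3 and 5,
$$
\mathbb E_1|r-r_B|\ge\mathbb E_1|r_B|-1\ge c_{\rm indep}B-1\ge1 .
$$
Without its quadratic term, the right side of (2) is then negative. ∎

## Appendix E: Proof of Proposition 3

Nothing in this appendix is used for Theorem 1 or Corollary 2.

**Failure of the bound.** Let $D=\|\rho-r_B\|_{L^2}>0$ and $R_0=\beta_{\max}(1+M)+1$. For fixed $\lambda$, (11) and Lemma 4 show that $R\le R_0$ with probability tending to one. On that event, the triangle inequality gives
$$
\big(2\hat\beta\lambda\big)^{1/2}\|r_B-\hat\beta\hat h\|_{L^2}\ge(2\beta_{\min}\lambda)^{1/2}D-R_0^{1/2}.
$$
For large $\lambda$, the right side exceeds $(2+\mathbb E_1|r-r_B|)^{1/2}$. Since $\mathcal E_{\rm cov}\to0$, the right side of (2) eventually exceeds one, and (2) fails.

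**An example.** Let $\alpha=1/2$, and let $S=Y$ be uniform on $[0,1]$ and independent of $X$. Take $\mathcal X=[-50,50]$ and $\Phi(x)=(1,x)^\top$.

Under the source law, $X$ is symmetric. Its absolute value is uniform on $[49,50]$ with probability $1/2500$, and uniform on $[1,2]$ otherwise. Under the target law, $X$ is uniform on $[49,50]$. Then $\Sigma=\mathrm{diag}(1,v)$ with $1\le v\le5$, and
$$
\rho(x)=1+49.5\,x/v,\qquad\|\rho\|>9 .
$$

Conditions 1 and 2 are clear. By symmetry and $|X|\ge1$, we have $\mathbb E_1|a+bX|\ge\max(|a|,|b|)$, so Condition 3 holds with $c_{\rm indep}=1/2$. Condition 4 holds with $h_0=1/2$ and $c_{\rm align}=1$.

At $\theta=0$, the function $\theta\mapsto Q(\theta\rho)$ has value $1/4$ and derivative $-1/2$. So $Q(\theta\rho)<1/4$ for small $\theta>0$, which is the requirement $B_{\rm lower}>0$. Every such $\theta$ has $B_\theta<6$. Thus $B=6$ and a wide enough interval $\mathcal I$ meet the original thresholds, while $\rho\notin\mathcal H_B$.

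Besides $\Sigma\succ0$, Joshi et al. impose four further conditions, all of which hold here.

1. *The constant functions belong to $\mathcal H$.* This is immediate.
2. *For every $\lambda$, some pair has a smaller population objective than $h=0$.* The pair $(h_0,0)$ does, since $Q(h_0)=1/8<Q(0)$.
3. *The eigenvalues of $\hat\Sigma$ lie in a fixed compact subset of $(0,\infty)$ with probability $1-o(1/n_3)$.* This follows from Lemma 4 with $\delta=n_3^{-2}$.
4. *Their Lipschitz constant $C_1$ has bounded expectation.* For bounded features, $C_1$ is at most a constant times $1/\lambda_{\min}(\hat\Sigma)$. We bound the expectation of the latter uniformly over $n_3\ge4$.

For $n_3=4$, we have $1/\lambda_{\min}(\hat\Sigma)\le\operatorname{tr}\hat\Sigma/\det\hat\Sigma$. The trace is bounded, and $\det\hat\Sigma=\|Z\|_2^2/4$, where $Z$ is the projection of the four sample points onto $(1,1,1,1)^\perp$. This three-dimensional vector has a bounded density with bounded support, so $\mathbb E\|Z\|_2^{-2}<\infty$.

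For $n_3>4$, the matrix $\hat\Sigma$ is the average of its versions over all four-point subsamples. Since $1/\lambda_{\min}$ is convex on positive definite matrices, Jensen's inequality gives the same bound. ∎
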